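\documentclass[a4paper,3p]{elsarticle}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem*{theorem}{Theorem}

\begin{document}

\title{A short proof of the subtraction-free isospectral transformation from a factored Hessenberg--bidiagonal matrix pencil to a Hessenberg matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kobayashi, Maeda and Tsujimoto gave a subtraction-free algorithm that turns
a Hessenberg--bidiagonal matrix pencil, given by its bidiagonal factors,
into a banded Hessenberg matrix with the same eigenvalues.
We give a short proof of this result, in which one identity between $2\times 2$ matrices
replaces the theory of orthogonal polynomials.
The only assumption is that the algorithm does not divide by zero,
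which holds for every positive input.
The proof also yields an explicit unit lower triangular similarity transformation,
so multiplicities and Jordan structure are preserved.
\end{abstract}

\maketitle

\section{Introduction}

A generalized eigenvalue problem (GEVP) $H\bm v=xL\bm v$ with an invertible matrix $L$
is equivalent to the standard eigenvalue problem for $L^{-1}H$.
This matrix, however, is usually not banded even if $H$ and $L$ are.
For a class of banded pencils $(H, L)$, Kobayashi, Maeda and Tsujimoto~\cite{KMT}
found an algorithm that returns a banded matrix with the same eigenvalues and never subtracts.
The purpose of this paper is to prove the correctness of their algorithm by elementary matrix multiplication.

The smallest case already shows the idea. Take
\begin{equation*}
  H=\begin{pmatrix} a & 1\\ 0 & b\end{pmatrix},\quad
  L=\begin{pmatrix} 1 & 0\\ -e & 1\end{pmatrix},\quad a+e\ne 0.
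\end{equation*}
Then $L^{-1}H$ is similar to $HL^{-1}$, and the two factors of $HL^{-1}$ can be exchanged:
\begin{equation}\label{eq:2x2}
  \begin{pmatrix} a & 1\\ 0 & b\end{pmatrix}
  \begin{pmatrix} 1 & 0\\ e & 1\end{pmatrix}
  =
  \begin{pmatrix} 1 & 0\\ \frac{eb}{a+e} & 1\end{pmatrix}
  \begin{pmatrix} a+e & 1\\ 0 & \frac{ab}{a+e}\end{pmatrix}.
\end{equation}
The right-hand side is exactly what the algorithm returns for this pencil.

For the general case, fix positive integers $N$ and $M$ and a vector
$\bm\epsilon=(\epsilon_0, \dots, \epsilon_{N-2})\in\{0, 1\}^{N-1}$.
Let $R(c_0, \dots, c_{N-1})$ denote the upper bidiagonal matrix with diagonal
$c_0, \dots, c_{N-1}$ and all superdiagonal entries equal to $1$.
The input consists of complex numbers $q_0^{(k)}, \dots, q_{N-1}^{(k)}$ for $0\le k<M$
and $e_0^{(0)}, \dots, e_{N-2}^{(0)}$. It defines the pencil $(H, L)$ by
\begin{gather}
  H\coloneqq KR^{(M-1)}\cdots R^{(1)}R^{(0)},\quad
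  R^{(k)}\coloneqq R(q_0^{(k)}, \dots, q_{N-1}^{(k)}),\label{eq:pencil}\\
  K\coloneqq
  \begin{pmatrix}
    1\\
    (1-\epsilon_0)e_0^{(0)} & 1\\
    & \ddots & \ddots\\
    && (1-\epsilon_{N-2})e_{N-2}^{(0)} & 1
  \end{pmatrix},\quad
  L\coloneqq
  \begin{pmatrix}
    1\\
    -\epsilon_0e_0^{(0)} & 1\\
    & \ddots & \ddots\\
    && -\epsilon_{N-2}e_{N-2}^{(0)} & 1
  \end{pmatrix}.\nonumber
\end{gather}
The algorithm outputs the bidiagonal factors of an upper Hessenberg matrix $\hat H$
with at most $M$ nonzero superdiagonals.
We show that, whenever no division by zero occurs, $W^{-1}L^{-1}HW=\hat H$
for an explicit unit lower triangular matrix $W$.

The derivation in~\cite{KMT} attaches a polynomial sequence to each pencil,
finds the contiguous relations among these polynomials,
and re-indexes them to obtain orthogonal or biorthogonal polynomials.
For $M\ge 2$, eigenvectors are sought there as linear combinations of polynomial values at points
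that differ by $M$th roots of unity, assuming that suitable points and coefficients exist.
None of these steps is needed below.

The tools we use instead are known.
Identity~\eqref{eq:2x2} is the inner step of the differential qd algorithm~\cite{FP,Rut}.
Moving an elementary bidiagonal factor to the other end of a product and exchanging it back through the product
is a technique of Koev's algorithms for totally nonnegative matrices~\cite{Koev}.
Related transformations connect the elementary Toda orbits~\cite{FG} and the Coxeter--Toda lattices~\cite{GSV}.
The closest work is that of Kobayashi and Tsujimoto~\cite[Section~3.2]{KT}.
They write $L^{-1}K$ as a product of elementary factors and move one factor at a time through the matrices $R^{(k)}$.
They prove that this move commutes with the time evolution,
and they observe that such moves can generate the time evolution or bring $\bm\epsilon$ to zero.
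They do not identify the resulting matrix with the output formula~\eqref{eq:output} below.
Our contribution is to conjugate by a whole trailing block of $L^{-1}K$, once for each $n$ with $\epsilon_n=1$.
With this choice every intermediate factor consists of numbers that the algorithm has computed.
The output formula then appears directly, with no commutation theorem and no appeal to the uniqueness of LU factorizations.

In Section~\ref{sec:sequence}, we recall the algorithm and show that each of its steps is a chain of exchanges~\eqref{eq:2x2}.
In Section~\ref{sec:similarity}, we deduce the similarity.
Section~\ref{sec:example} gives an example.

\section{Isospectral transformation from Hessenberg--bidiagonal matrix pencil to Hessenberg matrix}

\subsection{Sequence of GEVPs and exchange of elementary factors}
\label{sec:sequence}

Rows and columns are numbered from $0$ to $N-1$. We set
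\begin{equation*}
  \epsilon_{N-1}\coloneqq 0,\quad e_{-1}^{(k)}=e_{N-1}^{(k)}\coloneqq 0,\quad
  s_n\coloneqq M(\epsilon_0+\dots+\epsilon_{n-1}),
\end{equation*}
so that $s_0=0$.
For $k=0, 1, \dots, s_{N-1}+M-1$, the algorithm~\cite[Algorithm~3]{KMT} computes
\begin{alignat}{2}
  f_n^{(k)}&=q_n^{(k)}+\epsilon_ne_n^{(k)}, &\quad& 0\le n\le N-1,\label{eq:f}\\
  d_0^{(k+M)}&=f_0^{(k)},\quad
  d_{n+1}^{(k+M)}=
  \begin{dcases*}
    d_n^{(k+M)}f_{n+1}^{(k)}/q_n^{(k+M)} & if $\epsilon_n=0$,\\
    q_n^{(k)}f_{n+1}^{(k)}/f_n^{(k)} & if $\epsilon_n=1$,
  \end{dcases*} && 0\le n\le N-2,\label{eq:d}\\
  q_n^{(k+M)}&=d_n^{(k+M)}+(1-\epsilon_n)e_n^{(k)}, && 0\le n\le N-1,\label{eq:q}\\
  e_n^{(k+1)}&=\frac{e_n^{(k)}f_{n+1}^{(k)}}{q_n^{(k+M)}+\epsilon_ne_{n-1}^{(k+1)}}, && 0\le n\le N-2.\label{eq:e}
\end{alignat}
We assume throughout that no denominator vanishes. The output is
\begin{equation}\label{eq:output}
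  \hat q_n^{(k)}\coloneqq f_n^{(k+s_n)}\quad (0\le k<M),\qquad
  \hat e_n\coloneqq e_n^{(s_{n+1})},\qquad
  \hat H\coloneqq \hat L\hat R^{(M-1)}\cdots\hat R^{(0)},
\end{equation}
where $\hat R^{(k)}\coloneqq R(\hat q_0^{(k)}, \dots, \hat q_{N-1}^{(k)})$
and $\hat L$ is unit lower bidiagonal with subdiagonal $\hat e_0, \dots, \hat e_{N-2}$.

Let $E_n(c)$ be the identity matrix with the extra entry $c$ in position $(n+1, n)$.
The matrices $E_i(c)$ and $E_j(c')$ commute if $|i-j|\ge 2$,
and $E_0(c_0)\cdots E_{N-2}(c_{N-2})$ is unit lower bidiagonal with subdiagonal $c_0, \dots, c_{N-2}$.
Put $E_n^{(k)}\coloneqq E_n(e_n^{(k)})$ and, for $0\le n\le N-1$, define the trailing blocks
\begin{equation*}
  L_n^{(k)}\coloneqq\prod_{j=n}^{N-2}\bigl(E_j^{(k)}\bigr)^{-\epsilon_j},\quad
  K_n^{(k)}\coloneqq\prod_{j=n}^{N-2}\bigl(E_j^{(k)}\bigr)^{1-\epsilon_j},\quad
  C_n^{(k)}\coloneqq\bigl(L_n^{(k)}\bigr)^{-1}K_n^{(k)}.
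\end{equation*}
Indices in a product $\prod$ increase from left to right, and an empty product is $I$.
Thus $L=L_0^{(0)}$ and $K=K_0^{(0)}$.

In the rest of this subsection we fix a step $k$ and omit the superscript $(k)$.
A prime marks the new values $d_n'\coloneqq d_n^{(k+M)}$, $q_n'\coloneqq q_n^{(k+M)}$, $e_n'\coloneqq e_n^{(k+1)}$
and the matrices built from the $e_n'$.

The matrix $E_n$ commutes with $L_{n+1}$ if $\epsilon_{n+1}=0$, and with $K_{n+1}$ if $\epsilon_{n+1}=1$,
because the factor $E_{n+1}$ is then absent from that product. Hence, for $n\le N-2$,
\begin{equation}\label{eq:order}
  C_n=L_{n+1}^{-1}E_nK_{n+1}=
  \begin{dcases*}
    E_nC_{n+1} & if $\epsilon_{n+1}=0$,\\
    C_{n+1}E_n & if $\epsilon_{n+1}=1$.
  \end{dcases*}
\end{equation}

Next, define $a_n\coloneqq d_n'$ if $\epsilon_n=0$ and $a_n\coloneqq q_n$ if $\epsilon_n=1$.
Equations \eqref{eq:f} and \eqref{eq:q} say that
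\begin{equation}\label{eq:cases}
  \begin{alignedat}{4}
    \epsilon_n&=0:\quad & q_n&=f_n,\quad & d_n'&=a_n,\quad & a_n+e_n&=q_n';\\
    \epsilon_n&=1:\quad & q_n&=a_n,\quad & d_n'&=q_n',\quad & a_n+e_n&=f_n.
  \end{alignedat}
\end{equation}
In both cases, for $n\le N-2$,
\begin{equation}\label{eq:cell}
  d_{n+1}'=\frac{a_nf_{n+1}}{a_n+e_n},\quad e_n'=\frac{e_nf_{n+1}}{a_n+e_n}.
\end{equation}
Indeed, the first formula is \eqref{eq:d}, and the second is \eqref{eq:e} if $\epsilon_n=0$.
If $\epsilon_n=1$, the denominator in \eqref{eq:e} is $d_n'+e_{n-1}'$, and this equals $f_n=a_n+e_n$.
For $n=0$ this follows from \eqref{eq:d},
and for $n>0$ it follows inductively by adding the two formulas \eqref{eq:cell} for $n-1$.

Multiplying a matrix $R(c_0, \dots, c_{N-1})$ by $E_n(c)$ on either side changes only
its $2\times 2$ block in rows and columns $n$ and $n+1$.
So \eqref{eq:2x2} and \eqref{eq:cell} give
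\begin{equation}\label{eq:exchange}
  R(\dots, a_n, f_{n+1}, \dots)\,E_n=E_n'\,R(\dots, a_n+e_n, d_{n+1}', \dots),
\end{equation}
where the entries not shown are arbitrary and the same on both sides.

A whole trailing block can be exchanged in the same way:
for $0\le n\le N-1$ and arbitrary $c_0, \dots, c_{n-1}$,
\begin{equation}\label{eq:sweep}
  R(c_0, \dots, c_{n-1}, a_n, q_{n+1}, \dots, q_{N-1})\,C_n
  =C_n'\,R(c_0, \dots, c_{n-1}, a_n+e_n, q_{n+1}', \dots, q_{N-1}').
\end{equation}
This is trivial for $n=N-1$, where $C_n=C_n'=I$ and $e_n=0$, and we use downward induction on $n$.
Move the two factors in \eqref{eq:order} to the left of $R$ one after the other,
using \eqref{eq:exchange} for $E_n$ and the induction hypothesis for $C_{n+1}$.
By \eqref{eq:cases}, the diagonal entries in positions $n$ and $n+1$ change as follows:
\begin{alignat*}{2}
  \epsilon_{n+1}&=0:\quad &
  (a_n, q_{n+1})&=(a_n, f_{n+1})\xrightarrow{\ E_n\ }(a_n+e_n, a_{n+1})\xrightarrow{\ C_{n+1}\ }(a_n+e_n, q_{n+1}'),\\
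  \epsilon_{n+1}&=1:\quad &
  (a_n, q_{n+1})&=(a_n, a_{n+1})\xrightarrow{\ C_{n+1}\ }(a_n, f_{n+1})\xrightarrow{\ E_n\ }(a_n+e_n, q_{n+1}').
\end{alignat*}
The passage of $C_{n+1}$ also turns $q_j$ into $q_j'$ for $j>n+1$.
The factors arrive on the left as $E_n'$ and $C_{n+1}'$ in their original order,
so their product is $C_n'$. This proves \eqref{eq:sweep}.

\subsection{Similarity transformation to an upper Hessenberg matrix}
\label{sec:similarity}

We pass from the input to the output one index at a time.
At stage $n$, the entries with index below $n$ have their final values,
and the others have the values computed after $s_n$ steps.
Precisely, for $0\le n\le N-1$ and $0\le k<M$, put
\begin{gather*}
  R_n^{(k)}\coloneqq R\bigl(\hat q_0^{(k)}, \dots, \hat q_{n-1}^{(k)}, q_n^{(k+s_n)}, \dots, q_{N-1}^{(k+s_n)}\bigr),\quad
  U_n\coloneqq R_n^{(M-1)}\cdots R_n^{(0)},\\
  P_n\coloneqq E_0(\hat e_0)\cdots E_{n-1}(\hat e_{n-1}),\quad
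  X_n\coloneqq\bigl(L_n^{(s_n)}\bigr)^{-1}P_nK_n^{(s_n)}U_n.
\end{gather*}
Then $X_0=L^{-1}H$. Also $X_{N-1}=\hat H$, because $q_{N-1}^{(k)}=f_{N-1}^{(k)}$.

Let $n\le N-2$. We have $P_{n+1}=P_nE_n^{(s_{n+1})}$,
and $P_n$ commutes with every $L_{n+1}^{(k)}$ and $K_{n+1}^{(k)}$.
Hence the first equality in \eqref{eq:order} gives
\begin{equation}\label{eq:next}
  X_{n+1}=P_nC_n^{(s_{n+1})}U_{n+1}.
\end{equation}
\begin{itemize}
\item If $\epsilon_n=0$, then $P_n$ commutes with $L_n^{(s_n)}=L_{n+1}^{(s_n)}$, so $X_n=P_nC_n^{(s_n)}U_n$.
  Moreover, $s_{n+1}=s_n$ and $\hat q_n^{(k)}=q_n^{(k+s_n)}$, so $U_{n+1}=U_n$.
  Therefore $X_{n+1}=X_n$.
\item If $\epsilon_n=1$, then $P_n$ commutes with $K_n^{(s_n)}=K_{n+1}^{(s_n)}$, so $X_n=C_n^{(s_n)}P_nU_n$.
  Now $s_{n+1}=s_n+M$, and at step $k+s_n$ we have $a_n=q_n^{(k+s_n)}$ and $a_n+e_n=\hat q_n^{(k)}$.
  Thus \eqref{eq:sweep} reads
  \begin{equation*}
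    R_n^{(k)}C_n^{(k+s_n)}=C_n^{(k+s_n+1)}R_{n+1}^{(k)}.
  \end{equation*}
  Applying this for $k=0, 1, \dots, M-1$ gives $U_nC_n^{(s_n)}=C_n^{(s_{n+1})}U_{n+1}$. By \eqref{eq:next},
  \begin{equation*}
    \bigl(C_n^{(s_n)}\bigr)^{-1}X_nC_n^{(s_n)}=P_nU_nC_n^{(s_n)}=X_{n+1}.
  \end{equation*}
\end{itemize}
Composing these steps for $n=0, 1, \dots, N-2$ proves the theorem of~\cite{KMT} in the following form.

\begin{theorem}
  Let $(H, L)$ be the pencil \eqref{eq:pencil},
  and suppose that no denominator in \eqref{eq:f}--\eqref{eq:e} vanishes for $0\le k<s_{N-1}+M$.
  Then the output \eqref{eq:output} satisfies
  \begin{equation*}
    W^{-1}L^{-1}HW=\hat H,\quad
    W\coloneqq\prod_{n=0}^{N-2}\bigl(C_n^{(s_n)}\bigr)^{\epsilon_n},
  \end{equation*}
  and $W$ is unit lower triangular.
  In particular, $\det(xL-H)=\det(xI-\hat H)$,
  and $\bm v$ is an eigenvector of $(H, L)$ if and only if
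  $W^{-1}\bm v$ is an eigenvector of $\hat H$ with the same eigenvalue.
\end{theorem}

Since $1-\epsilon_n$ is only a switch with value $0$ or $1$,
the recurrences use nothing but addition, multiplication and division.
If the input is positive, then by induction so is every computed value.
In that case the hypothesis of the theorem holds and no cancellation occurs.

Algorithm~2 of~\cite{KMT}, for tridiagonal--bidiagonal pencils, is the case $M=1$.
Algorithm~1 of~\cite{KMT}, for bidiagonal--bidiagonal pencils, is the case $M=1$, $\bm\epsilon=(1, \dots, 1)$,
with \eqref{eq:e} written in the form \eqref{eq:cell}.
The theorem therefore covers all three algorithms.

We can also recover the rule by which eigenvectors are transformed in~\cite{KMT}.
Starting from $\bm v^{(0)}\coloneqq\bm v$, define vectors by
\begin{equation}\label{eq:vector}
  K_0^{(k)}\bm v^{(k+M)}=L_0^{(k)}\bm v^{(k)},\quad k=0, M, \dots, s_{N-1}-M,
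\end{equation}
and put $\bm w_n\coloneqq(v_0^{(s_0)}, \dots, v_{n-1}^{(s_{n-1})}, v_n^{(s_n)}, \dots, v_{N-1}^{(s_n)})^{\mathrm T}$.
If $\epsilon_n=0$, then $\bm w_{n+1}=\bm w_n$.
If $\epsilon_n=1$, then $K_n^{(s_n)}\bm w_{n+1}=L_n^{(s_n)}\bm w_n$:
rows $0, \dots, n$ of this equation are trivial, and the other rows are those of \eqref{eq:vector} with $k=s_n$.
Hence $W^{-1}\bm v=\bm w_{N-1}$, that is, the $n$th component of $W^{-1}\bm v$ is $v_n^{(s_n)}$.

\subsection{Numerical example}
\label{sec:example}

Take $N=4$, $M=2$ and $\bm\epsilon=(1, 0, 1)$, so that $(s_0, s_1, s_2, s_3)=(0, 2, 2, 4)$.
The input $R^{(0)}=R(1, 2, 2, 3)$, $R^{(1)}=R(2, 3, 3, 4)$, $(e_0^{(0)}, e_1^{(0)}, e_2^{(0)})=(1, 2, 1)$ defines
\begin{equation*}
  H=\begin{pmatrix} 2&4&1&0\\ 0&6&5&1\\ 0&12&16&8\\ 0&0&0&12\end{pmatrix},\quad
  L=\begin{pmatrix} 1&0&0&0\\ -1&1&0&0\\ 0&0&1&0\\ 0&0&-1&1\end{pmatrix}.
\end{equation*}
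The two conjugations, first by $C_0^{(0)}=E_2^{(0)}E_0^{(0)}E_1^{(0)}$ and then by $C_2^{(2)}=E_2^{(2)}$, are
\begin{equation*}
  L^{-1}H=E_2^{(0)}E_0^{(0)}E_1^{(0)}U_0
  \ \longrightarrow\ E_2^{(2)}E_0^{(2)}E_1^{(2)}U_2
  \ \longrightarrow\ E_0^{(2)}E_1^{(2)}E_2^{(4)}U_3=\hat H.
\end{equation*}
The algorithm returns $\hat R^{(0)}=R(2, 3, 2, 1)$, $\hat R^{(1)}=R(3, 4, 3, 2)$ and $(\hat e_0, \hat e_1, \hat e_2)=(1, 2, 1)$.
We find
\begin{equation*}
  \hat H=\begin{pmatrix} 6&6&1&0\\ 6&18&7&1\\ 0&24&18&6\\ 0&0&6&6\end{pmatrix},\quad
  W=\begin{pmatrix} 1&0&0&0\\ 1&1&0&0\\ 0&2&1&0\\ 0&2&2&1\end{pmatrix},\quad
  HW=LW\hat H=\begin{pmatrix} 6&6&1&0\\ 6&18&7&1\\ 12&60&32&8\\ 0&24&24&12\end{pmatrix}.
\end{equation*}

\section{Conclusion}

For pencils of the form \eqref{eq:pencil}, and in the absence of division by zero,
the subtraction-free algorithm of~\cite{KMT} is a similarity transformation.
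The proof needs only the exchange \eqref{eq:2x2} and the commutation of non-adjacent elementary factors.
It does not require $H$ to be invertible, the eigenvalues to be simple, or the $e_n^{(0)}$ to be nonzero.
The polynomial approach of~\cite{KMT} also expresses the variables through Hankel-type determinants of moments.
Those expressions play no role in the algorithm or in its correctness, and we have not rederived them.

\end{document}
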